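\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\def\cX{{\cal X}}
\def\cA{{\cal A}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\F{{\mathbb F}}
\def\ind{{\mathbb I}}
\def\ve{\varepsilon}
\def\Ball{{\sf B}}
\def\sP{{\sf P}}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}

\begin{document}

\title{Activated Scaling with Exponent $d-1$ in\\ Glassy Lattice Models without Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanari and Semerjian bounded the relaxation time $\tau$ of a $d$-dimensional glassy system by an exponential of $\ell^d$, where $\ell$ is the point-to-set length. They asked whether glassy systems reach an activated regime $\log\tau\sim\ell^{\psi}$. We prove that this regime occurs with $\psi=d-1$, up to powers of $\log\ell$, in a class of translation invariant nearest neighbor models in every dimension $d\ge2$.

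The models are tilings that are invertible in every direction and satisfy a one-site nonlinearity condition. We use free boundary conditions and equilibrium heat bath dynamics. Both scales diverge as $T\to0$, and the free energy is analytic for all $T>0$. We give explicit examples in which any two non-adjacent variables are independent at every temperature.
\end{abstract}

\section{Introduction}

A supercooled liquid can slow down by many orders of magnitude while its pair correlations barely change. The explanation of Adam and Gibbs \cite{AG}, developed in the mosaic theory \cite{KTW,BiBo}, has two parts. A cavity smaller than a length $\ell$, which grows as the entropy decreases, is held in place by its boundary. Relaxation then requires crossing a barrier that grows as a power of $\ell$.

Montanari and Semerjian \cite{MS} gave precise definitions of this point-to-set length and of a local relaxation time $\tau$, and obtained
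\begin{equation}
C_1\,\ell\le\tau\le\exp\{C_2\,\ell^d\}\,. \label{eq:MS}
\end{equation}
For bounded interactions, $C_2$ grows at most linearly with the inverse temperature $\beta=1/T$. Their example attaining the volume bound lives on a random graph. They left open whether glassy systems in finite dimension cross over to an exponential relation $\log\tau\sim\ell^\psi$.

There is an easy way to produce such a relation. An Ising ferromagnet at low temperature, in a box of side $L$ with free boundary, needs a time exponential in $L^{d-1}$ to relax \cite{Thomas}. But that length is imposed from outside, and the order is visible in the pair correlations. One would like a homogeneous Hamiltonian that generates the length by itself.

In this paper we construct such Hamiltonians. They belong to a class of tile models, defined by two finite conditions, for which we prove that as $\beta\to\infty$
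\begin{equation}
\ell=e^{\beta+O(\log\beta)}\,,\qquad \tau=\exp\big\{\ell^{\,d-1+o(1)}\big\}\,. \label{eq:First}
\end{equation}
Here $d\ge2$, the dynamics is heat bath, and the thermodynamic limit is taken first, with free boundary conditions. Thus the exponent $d$ in (\ref{eq:MS}) cannot be lowered below $d-1$. This remains true if one assumes translation invariance, an analytic free energy, and vanishing pair correlations beyond nearest neighbors. Standard arguments show that bounded finite range interactions cannot give a larger exponent (Section \ref{sec:UpperTime}).

The mechanism is simple. An equilibrium configuration is the space-time history of an invertible circuit, with independent errors of density about $e^{-\beta}$. Any direction can serve as time. If the gate is sufficiently nonlinear, the difference between two histories tends to widen, both forward and backward in time. A bounded difference has to narrow in one of the two directions, and this has a probability exponentially small in its cross section. The entropy of the errors can pay for such an event only at scales of order $e^\beta/\beta$ or more. At smaller scales, every rearrangement costs almost its surface.

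The closest rigorous work concerns the triangular plaquette model \cite{NM}, whose static lengths were studied in \cite{CFMT}. Bartholdi, Hartarsky and Mitrofanov \cite{BHM} proved that its inverse spectral gap in infinite volume lies between $e^{\beta^2/C}/C$ and $C\exp(e^{C\beta})$. They also proved a lower bound of order $\exp(\beta n^{1/C})$ in domains of side $n\le e^{\beta/C}$ with a fixed boundary. Our result differs in three ways. $(i)$ The doubly exponential lower bound holds in the thermodynamic limit. $(ii)$ It concerns the decay of the equilibrium autocorrelation to a fixed level. This implies the same bound for the inverse gap, whereas a small gap may be due to rare configurations. $(iii)$ The upper and lower exponents agree. Doubly exponential times are also known for kinetically constrained models \cite{KCM}, but these have $\ell=0$ and violate the hypotheses of (\ref{eq:MS}).

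Several ingredients come from elsewhere. Hamiltonians that count mismatches between invertible gates, and their exact free energy, appear in \cite{CMRY,Zhang}. Zhang et al.\ \cite{Zhang} predicted doubly exponential relaxation for a two-dimensional multiplication circuit, from simulations and a heuristic barrier estimate. We prove behavior of this kind for different circuits. Our invertibility condition is a classical version of tri-unitarity, whose consequences for pair correlations were found in \cite{JKI}. The idea that barriers follow from the absence of string-like rearrangements is due to Bravyi and Haah \cite{BH}, who obtained logarithmic barriers in this way. The upper bound on $\ell$ adapts the entropy method for noisy cellular automata \cite{MST,Taati}. The main new step is Lemma \ref{lemma:Rigid}, which uses the equilibrium configuration itself in place of quenched disorder.

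Section \ref{sec:Def} defines the models and states the main result. Section \ref{sec:Examples} solves the statics and gives examples. The lower and upper bounds are proved in Sections \ref{sec:Lower} and \ref{sec:Upper}. Two verifications are left to the Appendices.

\section{Definitions and main result}
\label{sec:Def}

\subsection{Tile models: Equilibrium distribution}

Let $d\ge2$, let $e_1,\dots,e_d$ be the standard basis of $\Z^d$, and put $e_0=0$. The set of \emph{legs} is
\[
W=\{e_a-e_b:\ 0\le a,b\le d,\ a\neq b\}\,,\qquad |W|=2k\,,\quad k=d(d+1)/2\,.
\]
We join $i$ to $i+w$ for every $w\in W$. This gives the triangular lattice for $d=2$ and the face centered cubic lattice for $d=3$. Write $Q_r(u)=\{i:\|i-u\|_\infty\le r\}$ and $\Sigma_r(u)=\{i:\|i-u\|_\infty=r\}$, omitting $u$ when $u=0$. The ball of radius $r$ in the graph distance satisfies $\Ball_u(r)\subseteq Q_r(u)\subseteq\Ball_u(dr)$.

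Let $A$ be a set of $q\ge2$ colors. A \emph{tile} is a coloring $\xi\in A^W$ of the legs, and a model is specified by a tile set $\cX\subseteq A^W$. For finite $V\subset\Z^d$ and $x\in\cX^V$ we set
\begin{equation}
H(x)=\sum_{\text{edges }\{i,j\}\subseteq V}\ind\big(x_i(j-i)\ne x_j(i-j)\big)\,,\qquad
\mu_V(x)=\frac{e^{-\beta H(x)}}{Z_V}\,. \label{eq:H}
\end{equation}
An edge whose two colors differ is a \emph{defect}. Unless stated otherwise, $V=Q_L$ and $\mu=\mu_V$.

\subsection{Two conditions on the tiles}

A \emph{half} of $W$ is a set $\{w\in W:\lambda(w)<0\}$, where $\lambda$ is a linear form that vanishes on no leg. It has $k$ elements.
\begin{itemize}
\item \emph{Invertibility.} Every coloring of a half extends to exactly one tile of $\cX$.
\end{itemize}
Now let $v\in W$, and let $\lambda$ vanish on $\pm v$ and on no other leg. Put $S=\{w\in W:\lambda(w)<0\}$. Both $S\cup\{v\}$ and $S\cup\{-v\}$ are halves. For invertible $\cX$, let $\xi^{\alpha,a}$ be the tile with colors $\alpha\in A^S$ on $S$ and color $a$ on $v$.
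\begin{itemize}
\item \emph{Scrambling.} There is $\theta\in(0,1/2)$ with the following property. For all such $v$ and $\lambda$, every leg $w$ with $\lambda(w)>0$ and $w-v\in W$, and all $\alpha\neq\alpha'$,
\begin{equation}
\big|\{a\in A:\ \xi^{\alpha,a}(w)=\xi^{\alpha',a}(w)\}\big|\le\theta q\,. \label{eq:Scr}
\end{equation}
\end{itemize}
On the triangular lattice this reads as follows, up to rotations and reflections. If two tiles differ on their two lower legs and share a random color on the left leg, then their upper left legs are more likely to differ than to agree.

Scrambling forces nonlinearity. If $A$ is an abelian group and $\cX$ a subgroup of $A^W$, then $\alpha\mapsto\xi^{\alpha,0}(w)$ has a nontrivial kernel, and (\ref{eq:Scr}) fails.

\subsection{Length and time scales}

The dynamics $x(t)$ starts from $x(0)\sim\mu$. Every site carries a Poisson clock of rate one. When it rings, the tile there is redrawn from its conditional law under $\mu$.

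We use the definitions of \cite{MS}. Let $x_{\sim i,r}$ be the configuration outside $\Ball_i(r)$, and set
\begin{align*}
G_i(r)&=\sup_{|f|,|F|\le1}\big|\Cov\big(f(x_i),F(x_{\sim i,r})\big)\big|\,,\\
C_i(t)&=\sup_{|f|\le1}\big|\Cov\big(f(x_i(0)),f(x_i(t))\big)\big|\,.
\end{align*}
Both functions are non-increasing. The scales at the center of $V$ are
\[
\ell(\ve)=\min\{r\ge0:G_0(r)\le\ve\}\,,\qquad \tau(\ve)=\inf\{t\ge0:C_0(t)\le\ve\}\,.
\]

\begin{thm}\label{thm:Main}
Let $d\ge2$, let $\cX$ be invertible and scrambling, and let $0<\ve\le1/2$. There are $c,C,\beta_0>0$, depending only on $d$, $\cX$ and $\ve$, such that for every $\beta\ge\beta_0$ and all $L$ large enough (depending also on $\beta$),
\begin{align}
c\,\beta^{-1}e^{\beta}\le\ &\ell(\ve)\le C\,e^{\beta}\,,\label{eq:MainL}\\
c\,\beta^{-d}e^{(d-1)\beta}\le\ &\log\tau(\ve)\le C\,\beta\,e^{(d-1)\beta}\,.\label{eq:MainT}
\end{align}
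\end{thm}

Such tile sets exist for every $d\ge2$, by Proposition \ref{propo:Examples}. After a change of constants, the theorem gives
\[
c\,\ell^{d-1}(\log\ell)^{-d}\le\log\tau\le C\,\ell^{d-1}(\log\ell)^{d}\,,
\]
which is the precise form of (\ref{eq:First}). The entropy density $s$ is of order $\beta e^{-\beta}$, by Proposition \ref{propo:Statics}. Hence $\ell$ equals $1/s$, and $\log\tau$ equals $1/s^{d-1}$, up to constants and powers of $T$. For $d=2$ this is the Adam--Gibbs relation $\log\tau\propto1/(Ts)$, to the same accuracy.

\subsection{Remarks and open problems}

Some hypothesis beyond invertibility is needed. The tiles with $\xi(-w)=\xi(w)$ for all $w$ form an invertible set with the same free energy. They describe independent Potts chains, whose relaxation is Arrhenius. We do not know which weaker forms of nonlinearity suffice, so the theorem does not say that activated scaling is generic.

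The powers of $\beta$ in (\ref{eq:MainL}) and (\ref{eq:MainT}) remain to be determined. The mosaic argument suggests that the lower bound on $\ell$ is sharp.

We treat only free boundary conditions, and make no claim about uniqueness of the Gibbs state. The independence statement below concerns pairs of sites, not pairs of extended observables.

\section{Equilibrium properties and examples}
\label{sec:Examples}

Identify $A$ with $\Z_q$ in any way, and orient the edges arbitrarily. For $e=(i,j)$ put $\eta_e(x)=x_j(i-j)-x_i(j-i)$. The defects are the edges with $\eta_e\neq0$.

Let $V$ be any finite set. Call a linear form $\lambda$ \emph{generic} if it is injective on $V$ and vanishes on no leg. It orders the sites of $V$. An \emph{input} of $V$ is a pair $(i,w)$ with $i\in V$, $i+w\notin V$ and $\lambda(w)<0$. The \emph{outputs} are the inputs for $-\lambda$.

\begin{lemma}\label{lemma:Circuit}
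Let $\cX$ be invertible, $V$ finite and $\lambda$ generic.

$(a)$ Every choice of input colors and of $(\eta_e)$ comes from exactly one $x\in\cX^V$. Under $\mu_V$ all these variables are independent. The input colors are uniform, and $\eta_e$ has law proportional to $e^{-\beta\ind(\eta_e\ne0)}$.

$(b)$ If $U$ is the intersection of $V$ with a convex subset of ${\mathbb R}^d$, then the marginal of $\mu_V$ on $U$ is $\mu_U$.
\end{lemma}
\begin{proof}
Visit the sites in increasing order. The inputs, the $\eta_e$ and the earlier tiles prescribe the colors of the current tile on the half $\{\lambda<0\}$. Exactly one tile has these colors. Since $H=\sum_e\ind(\eta_e\neq0)$, part $(a)$ follows.

If $U$ is an initial segment for a generic form, its inputs are inputs of $V$, and $(b)$ follows from $(a)$. In general, any site of $V\setminus U$ can be strictly separated from the convex hull of $U$ by a generic form. We may therefore replace $V$ by a smaller initial segment containing $U$, and repeat.
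\end{proof}

In particular each $x_i$ is uniform on $\cX$. The conditional law of $x_j$ given $x_{\sim j,r}$ involves only tiles in $Q_{r+1}(j)$. By $(b)$, we therefore have
\begin{equation}
G_j(r)=G(r)\quad\text{whenever }Q_{r+1}(j)\subseteq V\,, \label{eq:Homog}
\end{equation}
where $G$ depends neither on $j$ nor on $L$.

Call $\cX$ \emph{opaque} if, for a uniform tile $\xi$ and every leg $w$, the pair $(\xi(w),\xi(-w))$ is uniform on $A^2$.

\begin{propo}\label{propo:Statics}
For invertible $\cX$ and every $\beta\ge0$,
\[
\lim_{L\to\infty}|V|^{-1}\log Z_V=k\log\big(1+(q-1)e^{-\beta}\big)\,.
\]
The entropy density is thus $s=(1+o(1))\,k(q-1)\beta e^{-\beta}$ as $\beta\to\infty$. If $\cX$ is also opaque, then $x_i$ and $x_j$ are independent whenever $i$ and $j$ are distinct and not adjacent.
\end{propo}
\begin{proof}
The first claim follows from Lemma \ref{lemma:Circuit}$(a)$, since there are $O(L^{d-1})$ inputs. For the last, apply part $(b)$ to the set $U$ of lattice points on the segment $[i,j]$. Either $U$ has no edges, or it is a path $i,i+w,\dots,j$ with at least three sites. In the second case, opacity shows that summing over $x_{i+w}$ gives a constant. This disconnects $i$ from $j$.
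\end{proof}

\begin{propo}\label{propo:Examples}
For every $d\ge2$ there is an invertible, scrambling and opaque tile set. For $d=2$ there is one with $q=12$.
\end{propo}
\begin{proof}
We treat $d=2$ here, and general $d$ in Appendix \ref{app:Examples}. Label the legs cyclically by $n\in\Z_6$, so that a half consists of three consecutive legs. Let $A=\F_3\times\F_4$, and let $\omega\in\F_4$ have order three. The tiles are $\xi(n)=(\sigma(n),\chi(n))$, with
\begin{equation}
\sigma(n)=a_{n\bmod2}+Jn\,,\qquad \chi(n)=\omega^{Jn}\big(b_{n\bmod2}+b\,\omega^n\big)\,, \label{eq:Twelve}
\end{equation}
where $a_0,a_1,J\in\F_3$ and $b_0,b_1,b\in\F_4$. Legs $n$ and $n+2$ determine $J$ and then $b$. Together with leg $n+1$ they determine all six parameters. There are $12^3$ parameter values, so $\cX$ is invertible. Opposite legs have different parities, so $\cX$ is opaque.

In (\ref{eq:Scr}) we have $v=n$, $S=\{n+t,n+2t\}$ and $w=n-t$, with $t=\pm1$. Put $z=\omega^{-tJ}$. From (\ref{eq:Twelve}),
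\begin{gather*}
2tJ=\sigma(n+2t)-\sigma(n)\,,\qquad \sigma(n-t)=\sigma(n+t)-2tJ\,,\\
\chi(n-t)=\omega^{-t}z\,\chi(n)+z^2\chi(n+t)-\omega^{-t}z^3\chi(n+2t)\,.
\end{gather*}
Compare two tiles with $\alpha\ne\alpha'$ and a common uniform color $(\sigma(n),\chi(n))$.

If they differ in $\sigma(n+2t)$, their values of $z$ differ. Then $\chi(n-t)$ agrees for only one of the four values of $\chi(n)$. If they agree in $\sigma(n+2t)$ but differ in $\sigma(n+t)$, they always differ in $\sigma(n-t)$.

In the remaining case they share $z$, which is uniform on three values. The difference in $\chi(n-t)$ is $z^2(\delta_1-\omega^{-t}z\delta_2)$, with $(\delta_1,\delta_2)\neq(0,0)$ fixed. It vanishes for at most one $z$. Hence (\ref{eq:Scr}) holds with $\theta=1/3$.
\end{proof}

\section{Proof of the lower bounds in Theorem \ref{thm:Main}}
\label{sec:Lower}

Write $D(x,y)=\{i:x_i\neq y_i\}$ and $V^\circ=Q_{L-1}$. We first estimate the probability that a prescribed change of the defects can be realized inside $V^\circ$. A union bound turns this into an isoperimetric statement, which we then apply to a cavity and to the dynamics.

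\subsection{Bounded rearrangements are unlikely}

Let $\zeta$ assign an element of $\Z_q$ to each edge of $V$, and let $|\zeta|$ be the number of its nonzero entries. Let $\cA_\zeta$ be the set of $x$ for which some $y$ satisfies
\[
\eta(y)=\eta(x)+\zeta\,,\qquad D(x,y)\subseteq V^\circ\,.
\]
Such a $y$ has the same input colors as $x$ for every generic form, so it is unique. On $\cA_\zeta$, let $N_a$ be the number of lattice lines parallel to $e_a$ that meet $D(x,y)$.

\begin{lemma}\label{lemma:Rigid}
Let $\cX$ be invertible and scrambling, and put $\rho=2\sqrt{\theta(1-\theta)}<1$. For all $\beta$, $\zeta$, $1\le a\le d$ and $N\ge0$,
\[
\mu\big(\cA_\zeta\cap\{N_a\ge N\}\big)\le(2\theta)^{-2|\zeta|}\,\rho^{N}\,.
\]
\end{lemma}
\begin{proof}
Put $v=-e_a$, and call this direction \emph{left}. A \emph{row} is the intersection of $V$ with a lattice line parallel to $v$. Choose $b\in\{1,\dots,d\}$ with $b\neq a$, and put $w=-e_b$ and $w'=v-w$. Then $w$, $w'$, $w-v$ and $w'-v$ are legs. Choose $\lambda$ with $\lambda(v)=0$ and $\lambda(w)>0$, taking distinct values on distinct lattice lines parallel to $v$. Note that $\lambda(w')<0$. Let $S$ be the set of legs on which $\lambda<0$.

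A row is \emph{clean} if it contains no endpoint of an edge with $\zeta_e\neq0$. At most $2|\zeta|$ rows are not clean.

\emph{The upward scan.} Order the rows by $\lambda$, and each row from left to right. This order comes from a generic perturbation of $\lambda$, whose half is $S\cup\{v\}$. For every $x$, let $y^\uparrow$ be the configuration with the same input colors as $x$ and with $\eta(y^\uparrow)=\eta(x)+\zeta$.

Call a row \emph{tested} if it is clean and meets $D(x,y^\uparrow)$. Call a tested row \emph{blocked} if its leftmost site $u$ in $D(x,y^\uparrow)$ satisfies $x_u(w)=y^\uparrow_u(w)$. Let $N^\uparrow$ and $B^\uparrow$ count the tested and the blocked rows.

Each row has exactly one input in direction $v$, at its left end. Call its color the \emph{key} of the row. Reveal first all the $\eta_e$ and all the other input colors. Then reveal the keys in order. By Lemma \ref{lemma:Circuit}, each key is uniform given what was revealed before it.

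Consider a clean row just before its key is revealed. The earlier rows of $x$ and $y^\uparrow$ are known, and so are the colors on $S$ at every site of this row. If these colors agree throughout the row, it is not tested. Otherwise let $u$ be the first site where they differ. Whatever the key, $x$ and $y^\uparrow$ agree to the left of $u$, and $x_u(v)=y^\uparrow_u(v)$. So we already know whether the row is tested, and if it is, we know $u$ and the two colorings $\alpha\neq\alpha'$ of $S$ at $u$.

For fixed colors on $S$, the map $\xi(v)\mapsto\xi(-v)$ is a bijection, because $S\cup\{v\}$ and $S\cup\{-v\}$ are both halves. Crossing an edge of the row adds a known constant. Hence $x_u(v)$ is a bijective function of the key, and is conditionally uniform. By (\ref{eq:Scr}), a tested row is blocked with conditional probability at most $\theta$.

Put $z=(1-\theta)/\theta>1$. Since $1+\theta(z-1)=2-2\theta$, successive conditioning gives
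\begin{equation}
\E\big[z^{B^\uparrow}(2-2\theta)^{-N^\uparrow}\big]\le1\,. \label{eq:Super}
\end{equation}

\emph{The downward scan.} Repeat the construction with $(-\lambda,w')$ in place of $(\lambda,w)$, still reading each row from left to right. This defines $y^\downarrow$, $N^\downarrow$ and $B^\downarrow$, which also satisfy (\ref{eq:Super}).

\emph{Comparison of the scans.} On $\cA_\zeta$ we have $y^\uparrow=y^\downarrow=y$, and so $N^\uparrow=N^\downarrow$. We claim that on this event
\begin{equation}
B^\uparrow+B^\downarrow\ge N^\uparrow-2|\zeta|\,. \label{eq:Half}
\end{equation}
Write $D=D(x,y)$. Let $\Lambda$ be a tested row that is not blocked in the upward scan, and let $u$ be its leftmost site in $D$. Then $u+w\in V$, and $\zeta$ vanishes on the edge $\{u,u+w\}$. Hence $u+w\in D$. Let $\Lambda'$ be the row of $u+w$.

Suppose that $\Lambda'$ is clean. Then it is tested, and its leftmost site in $D$ is $u'=u+w+lv$ for some $l\ge0$. The site $u'+w'=u+(l+1)v$ belongs to $V$, since $u'\in V^\circ$. It lies in $\Lambda$ strictly to the left of $u$, so it is not in $D$. As $\zeta$ vanishes on $\{u',u'+w'\}$, we get $x_{u'}(w')=y_{u'}(w')$. Thus $\Lambda'$ is blocked in the downward scan. The map $\Lambda\mapsto\Lambda'$ is injective, which proves (\ref{eq:Half}).

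Apply the Cauchy--Schwarz inequality to the two versions of (\ref{eq:Super}), and use $\sqrt z/(2-2\theta)=1/\rho$. This gives $\E[\ind(\cA_\zeta)\rho^{-N^\uparrow}]\le z^{|\zeta|}$. Finally, $N_a\le N^\uparrow+2|\zeta|$ and $z\rho^{-2}=(2\theta)^{-2}$. The lemma follows from Markov's inequality.
\end{proof}

\subsection{An isoperimetric estimate}

We use the Loomis--Whitney inequality \cite{LW}: if a finite set $D\subset\Z^d$ meets $N_a$ lines parallel to $e_a$ for each $a$, then $|D|^{d-1}\le N_1\cdots N_d$.

\begin{lemma}\label{lemma:Iso}
Let $\cX$ be invertible and scrambling. There are $\delta\in(0,1/100]$ and $n_0$, depending only on $d$ and $\cX$, with the following property. Let $n\ge n_0$, $m=\lfloor\delta n^{d-1}/\log n\rfloor$ and $Q_{2n}(u)\subseteq V^\circ$. There is a set ${\cal R}_u$ with $\mu({\cal R}_u)\ge1-e^{-\delta n^{d-1}}$ such that
\[
|D(x,y)\cap Q_n(u)|\le\delta n^d
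\]
whenever $x\in{\cal R}_u$ and $y\in\cX^V$ satisfy both of these conditions:

$(i)$ each of $x$ and $y$ has at most $m$ defects inside $Q_{2n}(u)$;

$(ii)$ $|D(x,y)\cap\Sigma_r(u)|\le M:=2^{d+1}\delta n^{d-1}$ for some integer $n\le r<2n$.
\end{lemma}
\begin{proof}
Given $(i)$ and $(ii)$, let $y'$ equal $y$ on $Q_r(u)$ and $x$ elsewhere, and put $\zeta=\eta(y')-\eta(x)$. Then $x\in\cA_\zeta$. An edge with $\zeta_e\ne0$ either is a defect of $x$ or $y$ inside $Q_r(u)$, or has an endpoint in $D(x,y)\cap\Sigma_r(u)$.

Let ${\cal Z}$ be the family of all $\zeta$ supported on at most $2m$ edges of $Q_{2n}(u)$, together with the edges incident to at most $M$ sites of one shell $\Sigma_r(u)$, $n\le r<2n$. This family does not depend on $x$. Using $\sum_{j\le p}\binom Pj\le(eP/p)^p$ for $0<p\le P$, we find
\[
\Xi:=\sum_{\zeta\in{\cal Z}}(2\theta)^{-2|\zeta|}\le
n\Big(\frac{K_0n^d}{m}\Big)^{2m}\Big(\frac{K_0}{\delta}\Big)^{M}\Big(\frac q{4\theta^2}\Big)^{2m+2kM}.
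\]
Here $K_0$, and $K_1,K_2$ below, depend only on $d$ and $\cX$. For fixed $\delta$ and large $n$ we have $\log(K_0n^d/m)\le2\log n$. Therefore $\log\Xi\le K_1\delta\log(1/\delta)\,n^{d-1}$.

Set $N=K_2\,\delta\log(1/\delta)\,n^{d-1}$, with $K_2=(K_1+2)/\log(1/\rho)$. Let ${\cal R}_u$ be the complement of the union of the events $\cA_\zeta\cap\{N_a\ge N\}$, over $\zeta\in{\cal Z}$ and $1\le a\le d$. By Lemma \ref{lemma:Rigid}, this union has probability at most $d\,\Xi\rho^N\le e^{-\delta n^{d-1}}$ for large $n$.

For $x\in{\cal R}_u$, the Loomis--Whitney inequality gives
\[
|D(x,y)\cap Q_n(u)|\le|D(x,y')|\le\big(K_2\,\delta\log(1/\delta)\big)^{d/(d-1)}n^d\,.
\]
Since $d/(d-1)>1$, this is at most $\delta n^d$ if $\delta$ is small enough.
\end{proof}

Fix this $\delta$, and take
\begin{equation}
n=\lfloor c_0e^\beta/\beta\rfloor\,,\qquad\text{so that}\qquad m\ge c\,\beta^{-d}e^{(d-1)\beta} \label{eq:Scale}
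\end{equation}
for large $\beta$. The number of defects inside $Q_{2n}(u)$ is binomial, with mean at most $k(5n)^dqe^{-\beta}$. We choose $c_0\in(0,1)$ so small that this mean is at most $m/(2e)$ for large $\beta$. The Chernoff bound then shows that there are more than $m$ defects with probability at most $2^{-m}$.

Say that $x$ is \emph{good at $u$} if $x\in{\cal R}_u$ and $x$ has at most $m$ defects inside $Q_{2n}(u)$. For large $\beta$,
\begin{equation}
\mu(x\text{ is not good at }u)\le2^{1-m}\,. \label{eq:Good}
\end{equation}
Fix also $f:\cX\to\{\pm1\}$ with $|\E f|\le1/|\cX|\le1/8$. If $\xi,\xi'$ are uniform tiles with $\prob(\xi\neq\xi')\le2\delta$, then
\begin{equation}
\Cov\big(f(\xi),f(\xi')\big)\ge1-4\delta-1/64>0.9\,. \label{eq:Cov}
\end{equation}

\subsection{The length scale}

Draw $x$ from $\mu$. Obtain $y$ by redrawing the tiles in $Q_n$ from their conditional law given the rest, so that $y\sim\mu$ as well. Condition $(ii)$ holds with $u=0$ and $r=n+1$. By Lemma \ref{lemma:Iso} and (\ref{eq:Good}), $\E|D(x,y)|\le2\delta n^d$ for large $\beta$.

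The cube $Q_{\lfloor n/2\rfloor}$ has at least $n^d$ sites, so it contains a site $j$ with $\prob(x_j\neq y_j)\le2\delta$. The variable $F=\E[f(x_j)\,|\,x_{V\setminus Q_n}]$ is a function of $x_{\sim j,\lfloor n/2\rfloor}$, and $\Cov(f(x_j),F)=\Cov(f(x_j),f(y_j))$. By (\ref{eq:Cov}) and (\ref{eq:Homog}), $G(\lfloor n/2\rfloor)>1/2$. Hence $\ell(\ve)\ge n/2$, which is the lower bound in (\ref{eq:MainL}).

\subsection{The time scale}

A rearrangement could start far away and then spread to the origin. We control this by repeatedly doubling the time interval. Each doubling reduces the radius of the controlled region by only $n$.

Put $h=\delta/(2e\,3^d)$, $p=\lfloor m/2\rfloor$ and $t_*=2^ph$, and assume $L>(p+2)n$. Let ${\cal E}$ be the event that, for all $u\in Q_{pn}$ and all integers $0\le j\le2^p$,
\begin{itemize}
\item $x(jh)$ is good at $u$;
\item at most $\delta n^d$ clock rings occur in $Q_n(u)$ during $[jh,(j+1)h]$.
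\end{itemize}
The number of rings is Poisson with mean at most $\delta n^d/(2e)$. It exceeds $\delta n^d$ with probability at most $2^{-\delta n^d}\le2^{-m}$. By stationarity and (\ref{eq:Good}),
\[
\prob({\cal E}^{\rm c})\le3\,(2^p+1)(2pn+1)^d\,2^{-m}\le\delta
\]
for large $\beta$.

We claim that on ${\cal E}$, for each $0\le l\le p$,
\begin{equation}
\big|D\big(x(t),x(t+2^lh)\big)\cap Q_n(u)\big|\le\delta n^d \label{eq:Induct}
\end{equation}
for all $u\in Q_{(p-l)n}$ and all multiples $t$ of $2^lh$ in $[0,t_*)$. For $l=0$ this follows from the bound on the rings.

Let $l\ge1$, and write $D=D(x(t),x(t+2^lh))$. This set is contained in the union of the difference sets of the two half intervals. The cube $Q_{2n}(u)$ is covered by the $2^d$ cubes $Q_n(u+n\sigma)$, $\sigma\in\{\pm1\}^d$, whose centers lie in $Q_{(p-l+1)n}$. By induction, $|D\cap Q_{2n}(u)|\le2^{d+1}\delta n^d$. One of the $n$ shells $\Sigma_r(u)$, $n\le r<2n$, therefore satisfies condition $(ii)$. Both configurations are good at $u$, so Lemma \ref{lemma:Iso} gives (\ref{eq:Induct}).

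Take $l=p$ and $u=0$. Averaging over $Q_n$, we find a site $j\in Q_n$ with $\prob(x_j(0)\neq x_j(t_*))\le2\delta$. By (\ref{eq:Cov}), $C_j(t_*)>0.9$.

It remains to pass from $j$ to the origin. For $i\in Q_n$ and $L>n+R$, consider the dynamics with all tiles outside $Q_R(i)$ frozen at their initial values. By Lemma \ref{lemma:Circuit}$(b)$, the law of its trajectory at $i$ depends neither on $i$ nor on $L$. Couple it to the full dynamics through the same clocks and update variables. The two can differ at $i$ by time $t_*$ only if clocks ring in succession along a path of $R$ sites ending at $i$. This has probability at most $(2kt_*)^R/R!$, which tends to zero as $R\to\infty$.

Hence $\max_{i\in Q_n}|C_i(t_*)-C_0(t_*)|\to0$ as $L\to\infty$. For large $L$ we obtain $C_0(t_*)>1/2$, and so $\tau(\ve)\ge t_*$. With (\ref{eq:Scale}), this is the lower bound in (\ref{eq:MainT}). \qed

\section{Proof of the upper bounds in Theorem \ref{thm:Main}}
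\label{sec:Upper}

Scrambling is not used in this section. We write $I$ for mutual information, in natural units, and $\|\cdot\|$ for total variation distance. The size $L$ is taken large enough for (\ref{eq:Homog}) to apply.

\subsection{The length scale}

The boundary of a cube carries too little information to detect the defects inside it. We first use this to find a site whose defects are nearly invisible from outside. We then show that its tile is nearly invisible too.

Let $Q=Q_r$ with $r\ge1$, and let $O=x_{V\setminus Q}$. Fix a generic $\lambda$, with order $\prec$, and orient each edge toward its later endpoint. Let $\eta_i$ be the vector of the $\eta_e$ on the edges leaving $i$. Let $Y$ consist of the input colors and the $\eta_i$ with $i\notin Q$. Let $Y_j$ consist of the input colors and the $\eta_i$ with $i\prec j$.

A site outside $Q_{r+1}$ has no neighbor in $Q$. The recursion of Lemma \ref{lemma:Circuit} therefore determines $O$ from $Y$ and $x_{\Sigma_{r+1}}$. By the chain rule,
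\[
|\Sigma_{r+1}|\log|\cX|\ \ge\ I\big((\eta_j)_{j\in Q};O\,\big|\,Y\big)
=\sum_{j\in Q}I(\eta_j;O\,|\,Y,Y_j)\ \ge\ \sum_{j\in Q}I_j^+\,,
\]
where $I_j^+=I(\eta_j;O\,|\,Y_j)$. The last step holds because $\eta_j$ is independent of $(Y,Y_j)$. Define $I_j^-$ in the same way from $-\lambda$. Averaging over $Q$, we can fix $j\in Q$ with
\begin{equation}
I_j^++I_j^-\le C/r\,. \label{eq:Info}
\end{equation}

Let $V^+$ and $V^-$ be the sets of sites after and before $j$, and put $O^\pm=x_{V^\pm\setminus Q}$. Split the input colors of $V^+$ into $b^+\in A^k$, on the legs facing $j$, and the rest, $Z^+$. Let $\sP^+(Z,b)$ be the law of $O^+$ under $\mu_{V^+}$, given the input colors $(Z,b)$. Let $\overline\sP^+(Z)$ be its uniform average over $b$. Define $b^-$, $Z^-$, $\sP^-$ and $\overline\sP^-$ from the outputs of $V^-$. We need two facts.

$(1)$ Given $(x_j,b^\pm,Z^\pm)$, the variables $O^+$ and $O^-$ are independent, with laws $\sP^\pm(Z^\pm,b^\pm)$. Indeed, the conditioning fixes the energy of every edge between two of the sets $V^-$, $\{j\}$, $V^+$.

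$(2)$ The tile $x_j$ is independent of $(Z^-,Z^+)$. To see this, let $a^+$ be the colors of $x_j$ on the half $\{\lambda>0\}$, which determine $x_j$. The output colors of the initial segment $V^-\cup\{j\}$ are $(Z^-,a^+)$. They are independent and uniform, by Lemma \ref{lemma:Circuit}. Moreover, $Z^+$ is a function of $Z^-$, the $\eta_e$ between $V^-$ and $V^+$, and the input colors of $V$ located in $V^+$. The last two families are jointly independent of the tiles in $V^-\cup\{j\}$.

Now $Z^+$ and $a^+$ are functions of $Y_j$, and $b^+=a^++\eta_j$. Given $(Y_j,\eta_j)$, the law of $O^+$ is $\sP^+(Z^+,a^++\eta_j)$. Let $g\in A^k$ have exactly one nonzero entry. Both $\{\eta_j=0\}$ and $\{\eta_j=g\}$ have probability at least $\nu=q^{-k}e^{-\beta}$.

Write $I(\eta_j;O^+|Y_j)$ as the mean relative entropy of the law of $O^+$ given $(Y_j,\eta_j)$, with respect to its law given $Y_j$. Keep only the terms $\eta_j=0$ and $\eta_j=g$. Pinsker's inequality and the triangle inequality give
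\[
I_j^+\ge I(\eta_j;O^+|Y_j)\ge\nu\,\E\big\|\sP^+(Z^+,a^+)-\sP^+(Z^+,a^++g)\big\|^2\,.
\]
By $(2)$, the law of $(Z^+,a^+)$ is invariant under shifts of $a^+$, and equals the law of $(Z^+,b^+)$. Every element of $A^k$ is a sum of at most $k$ vectors $g$ of the above kind. Applying the triangle inequality and averaging over all shifts, we get
\begin{equation}
\E\big\|\sP^+(Z^+,b^+)-\overline\sP^+(Z^+)\big\|\le k\sqrt{I_j^+/\nu}\,. \label{eq:Flat}
\end{equation}
The same bound holds with $-$ in place of $+$.

Let $|f|,|F|\le1$. Use $(1)$ to compute $\E[(f(x_j)-\E f)F(O^+,O^-)]$. If we replace both kernels $\sP^\pm$ by $\overline\sP^\pm$, the result is zero by $(2)$. The replacement costs at most $C\sqrt{e^\beta/r}$, by (\ref{eq:Info}) and (\ref{eq:Flat}). Since $Q\subseteq\Ball_j(2dr)$, we conclude from (\ref{eq:Homog}) that
\[
G(2dr)\le C\sqrt{e^\beta/r}\,.
\]
Thus $\ell(\ve)\le Ce^\beta/\ve^2$ at every temperature, which proves the upper bound in (\ref{eq:MainL}).

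\subsection{The time scale}
\label{sec:UpperTime}

The following canonical path estimate is well known \cite{Martinelli,BKMP}. Appendix \ref{app:Paths} recalls its proof. We write $\Var_i$ for the variance over $x_i$ given all other tiles.

\begin{lemma}\label{lemma:Paths}
Let $\beta,r\ge1$, and let $\pi$ be the law of the tiles in $Q_r$ given any configuration outside. Then $\Var_\pi(g)\le\Gamma\sum_{i\in Q_r}\E_\pi\Var_i(g)$ for every $g$, with $\Gamma=\exp\{C\beta r^{d-1}\}$.
\end{lemma}

Take $r=\max\{1,\ell(\ve/2)\}$ and $|f|\le1$. Put $g(x)=\E[f(x_0(t))\,|\,x(0)=x]$ and $\bar g=\E[g\,|\,x_{V\setminus Q_r}]$. By the spectral theorem, the Dirichlet form of $g$ satisfies
\[
\sum_{i\in V}\E\,\Var_i(g)\le\sup_{\gamma\ge0}\gamma e^{-2\gamma t}=\frac1{2et}\,.
\]
Lemma \ref{lemma:Paths} then gives $\E(g-\bar g)^2\le\Gamma/(2et)$. Since $\bar g$ is a function of $x_{\sim0,r}$ bounded by one,
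\[
\big|\Cov(f(x_0),g)\big|\le G_0(r)+\sqrt{\Gamma/(2et)}\,.
\]
The right side is at most $\ve$ when $t\ge\Gamma/\ve^2$. Therefore
\begin{equation}
\log\tau(\ve)\le C\beta\max\{1,\ell(\ve/2)\}^{d-1}\,. \label{eq:Surface}
\end{equation}
Together with the bound on $\ell$, this proves the upper bound in (\ref{eq:MainT}). \qed

The proof of (\ref{eq:Surface}) uses only a finite alphabet and a bounded interaction of finite range. In this sense the exponent in Theorem \ref{thm:Main} is the largest possible.

\appendix

\section{Proof of Proposition \ref{propo:Examples} in every dimension}
\label{app:Examples}

We use one Reed--Solomon code to twist $k$ others. Choose a prime $P>4k$, and a finite field ${\mathbb K}$ containing an element $\omega$ of multiplicative order $P$. Label the legs $1,\dots,2k$ in any way, and let $A=\F_P\times{\mathbb K}^k$.

A tile is specified by polynomials $\sigma\in\F_P[X]$ and $g_1,\dots,g_k\in{\mathbb K}[X]$, all of degree less than $k$. Put $J_l=\sigma(2k+l)$, and define
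\[
\xi(n)=\big(\sigma(n),\chi_1(n),\dots,\chi_k(n)\big)\,,\qquad \chi_l(n)=\omega^{nJ_l}g_l(\omega^n)\,.
\]
Arbitrary colors on any $k$ legs determine $\sigma$ by interpolation, then the $J_l$, and then the $g_l$. So the tile set is invertible. Since $k\ge2$, it is also opaque.

Let $v$, $S$ and $w$ be as in (\ref{eq:Scr}), and identify legs with their labels. Lagrange interpolation gives constants $\gamma_n\neq0$, independent of the tile, with
\begin{equation}
\chi_l(w)=\sum_{n\in S\cup\{v\}}\gamma_n\,\omega^{(w-n)J_l}\chi_l(n)\,. \label{eq:Lagrange}
\end{equation}
Compare two tiles with colorings $\alpha\neq\alpha'$ of $S$ and a common uniform color on $v$.

Suppose first that $\alpha$ and $\alpha'$ differ in an $\F_P$ component. Condition on $\sigma(v)$. The two polynomials $\sigma,\sigma'$ are then fixed and distinct, so $J_l\neq J_l'$ for some $l$. Since $P$ does not divide $w-v$, the two coefficients of $\chi_l(v)$ in (\ref{eq:Lagrange}) differ. The colors on $w$ thus agree with probability at most $1/|{\mathbb K}|<1/P$.

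Otherwise $\sigma=\sigma'$, and for some $l$ the differences $\delta_n=\chi_l(n)-\chi'_l(n)$, $n\in S$, are not all zero. Agreement on $w$ requires $\omega^{-J_l}$ to be a root of $\sum_{n\in S}\gamma_n\delta_nX^n$. This polynomial is nonzero and has degree at most $2k$. By interpolation, $J_l$ is a non-constant affine function of $\sigma(v)$, so it is uniform on $\F_P$. The probability of agreement is at most $2k/P$.

Hence (\ref{eq:Scr}) holds with $\theta=2k/P<1/2$. \qed

\section{Proof of Lemma \ref{lemma:Paths}}
\label{app:Paths}

Number the sites of $Q_r$ lexicographically. At most $\Delta=Cr^{d-1}$ edges of $Q_r$ join an initial segment to its complement. Let $x,y$ be independent samples of $\pi$. Let $z^i$ equal $y$ on the first $i$ sites and $x$ on the others, and let $\bar z^i$ be the opposite mixture.

The map $(x,y)\mapsto(z^i,\bar z^i)$ is a bijection, and $\pi(x)\pi(y)\le e^{2\beta\Delta}\pi(z^i)\pi(\bar z^i)$. The configurations $z^{i-1}$ and $z^i$ differ at most at site $i$. Every single-site conditional probability is at least $\kappa=e^{-2k\beta}/|\cX|$. Therefore
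\[
\E\big(g(z^i)-g(z^{i-1})\big)^2\le2\kappa^{-1}e^{2\beta\Delta}\,\E_\pi\Var_i(g)\,.
\]
Write $g(y)-g(x)$ as the sum of these increments, and use $\Var_\pi(g)=\frac12\E(g(x)-g(y))^2$. The Cauchy--Schwarz inequality gives the lemma with constant $|Q_r|\kappa^{-1}e^{2\beta\Delta}$. \qed

\end{document}
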